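# Stationary Points of Depth-K Tanh Networks: the Sum-Query Exponent is 2K/3

Claude

*Autonomous unpublished manuscript*

## Abstract

The known rate at which gradient descent reduces the Euclidean gradient of a $K$-layer network is $\epsilon^{-2K}$, and it has been open whether the exponent must grow with depth. We settle this for bias-free, single-output tanh networks with squared error. An algorithm must return a point with gradient norm at most $\epsilon$ that is no worse than the initial point and lies within distance $32/\epsilon$ of it. It accesses the data by queries, each revealing one bit about an arbitrary sum over the training set. This covers batch and mini-batch derivatives of any order at finite precision. For fixed $K\ge2$ and $\gamma>0$, we show that $\epsilon^{-2K/3-\gamma}$ queries suffice, up to a factor polynomial in the number of weights. For small $\epsilon$, every randomized algorithm needs $\epsilon^{-2K/3+\gamma}$ queries in the worst case, already for networks with one node per layer and polylogarithmically many inputs. The upper bound counts access to the data and not arithmetic.

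## 1 Introduction

The empirical error of a multilayer network does not have a Lipschitz gradient, because its curvature grows with the weights. Flynn [12] dealt with this by changing the geometry. His layer-wise method makes the gradient smaller than $\epsilon$ in $O(\epsilon^{-2})$ iterations at any depth, but it measures the gradient in a Finsler norm that discounts each layer by the weights above it. For the Euclidean norm, Mu and Klabjan [14] recently proved that gradient descent needs $O(\epsilon^{-2K})$ iterations on a network with $K$ layers. They left open whether the slowdown with depth is intrinsic.

Here we show that it is, and we find the exponent when the cost is the information drawn from the training set. We ask for a stationary point that is no worse than the initial point and within distance $32/\epsilon$ of it. For tanh networks with squared error the exponent is $2K/3$, one third of that in the bound for gradient descent. The reason is a balance between two costs. Weights of size $1/\epsilon$ make the error vary on the scale $\epsilon^{K-1}$. A sample of $n$ examples locates a point within $n^{-1/2}$ of the best value, and descending from there requires $n^{-1/2}\epsilon^{-K}$ local models. The two costs agree at $n=\epsilon^{-2K/3}$. Most of the paper proves that no algorithm does better.

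Earlier lower bounds for stationary points [7, 6, 13, 17] concern general smooth functions, which the adversary may shape freely. In our setting the activation and the loss are fixed, and only the data are hidden. Shamir [16] proved that gradient descent can need time exponential in depth on scalar linear networks. Fazla et al. [11] obtained stochastic lower bounds by forcing an algorithm into a region of large variance, and our use of large weights is similar in spirit.

Several ingredients are borrowed. Sampling before descending is due to Aldous [1] and, for stationary points, to Vavasis [17], who also hid a path in a smooth function. We use Ekeland's penalty [10], high-order Taylor models [5], Barron's Fourier representation [4], and the secret sharing of garbled Bloom filters [9]. Hidden paths were used for communication lower bounds in [2, 3]. The new work is to combine a hard path with a small table, to smooth it with almost no loss in the parameters, and to realize the result as the error of a tanh network.

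## 2 Training with Sum Queries

Let $w=(w_1,\dots,w_K)$, where $w_l$ is an $n_l\times n_{l-1}$ matrix and $n_K=1$. Let $P$ be the total number of weights. On input $y$ the network computes $x^0=y$ and $x^l=\tanh(w_lx^{l-1})$. The empirical error is

$$f(w)=\frac1m\sum_{i=1}^m\big(x^K(w;y_i)-t_i\big)^2 .$$

The notation $\|\cdot\|$ refers to the Euclidean norm.

**Assumption 2.1.** *The examples satisfy $\|y_i\|_\infty\le1$ and $|t_i|\le1$. The weights of the initial point $w(0)$ are at most $3$ in absolute value.*

**Definition 2.2.** A point $w$ is an *$(\epsilon,B)$-solution* if $\|\nabla f(w)\|\le\epsilon$, $f(w)\le f(w(0))$ and $\|w-w(0)\|\le B$.

The second condition cannot be dropped, since $w=0$ is stationary for every training set when $K\ge2$.

**Definition 2.3.** A *sum query* names a real function $\varphi$ and learns whether $\sum_{i=1}^m\varphi(i,y_i,t_i)\ge0$.

By bisection, $O(p)$ sum queries determine a $p$-bit rounding of any sum over the examples. The sum may be a coordinate of one example, or a partial derivative of any order of a batch or mini-batch error, taken at any point.

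**Theorem 2.4.** *Let $K\ge2$ and $\gamma>0$. There is a constant $C$ and a randomized algorithm with the following property. For every architecture of depth $K$ and every $0<\epsilon<1$, under Assumption 2.1, it returns an $(\epsilon,32/\epsilon)$-solution with probability at least $2/3$ after at most $CP^C\epsilon^{-2K/3-\gamma}$ sum queries. It only reads random examples and values of $f$, each to $O(\log(P/\epsilon))$ bits.*

**Theorem 2.5.** *Let $K\ge2$, $1\le\beta<K$ and $\gamma>0$, and let $\epsilon$ be sufficiently small. There is an architecture with $n_1=\dots=n_K=1$ and $n_0\le(\log(1/\epsilon))^{O(1)}$, an initial point, and a number $m$ for which the following holds. If a randomized algorithm returns an $(\epsilon,32\epsilon^{-\beta})$-solution with probability at least $2/3$ on every training set of size $m$ satisfying Assumption 2.1, then in the worst case it makes at least*

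$$\epsilon^{-\frac23(K+1-\beta)+\gamma}$$

*sum queries.*

At $\beta=1$ the two exponents match. For methods with bounded steps, no condition on the distance is needed.

**Corollary 2.6.** *Fix $K\ge2$ and $\gamma>0$. Suppose each iteration of a method makes $(P\log(1/\epsilon))^{O(1)}$ sum queries and changes each weight by $O(1)$. Suppose that, under Assumption 2.1, its final iterate satisfies $\|\nabla f\|\le\epsilon$ and $f\le f(w(0))$ with probability at least $2/3$. Then for small $\epsilon$ it needs $\epsilon^{-2(K+1)/5+\gamma}$ iterations in the worst case.*

*Proof.* Take $\beta=\frac25(K+1)$, so that $\frac23(K+1-\beta)=\beta$. A shorter run would stay within $32\epsilon^{-\beta}$ of $w(0)$, contradicting Theorem 2.5 with $\gamma/2$ in place of $\gamma$. ∎

*Proof of Theorem 2.4.* Fix an integer $p>2K/\gamma$, and let $\mathcal B$ be the ball of radius $33/\epsilon$ about $w(0)$. Constants depend on $K$ and $p$. On $\mathcal B$, the chain rule and induction on $l$ give $\|D^jx^l\|=O(P^{O(1)}\epsilon^{-j(l-1)})$ for $1\le j\le p+1$. Hence there is an $\ell\ge1$, with $\ell=O(P^{O(1)}\epsilon^{1-K})$, such that the $j$th derivative of each example's error has norm at most $\ell^j$. Set

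$$g=\epsilon^{K/3},\qquad \lambda=\frac{\epsilon}{2\ell^2},\qquad r=\frac1\ell\Big(\frac{\epsilon}{8\ell}\Big)^{1/p},\qquad F(w)=f(w)+\frac\epsilon8\|w-w(0)\|.$$

**Algorithm 1: Sampling followed by descent on Taylor models**

1. Read $O(g^{-2}P\log(P/\epsilon))$ random examples, and use them to form an estimate $\hat F$ of $F$.
2. Let $\hat w$ minimize $\hat F$ on $\mathcal B$. Start at $\hat w$ if $\hat F(\hat w)\le\hat F(w(0))-2g$, and at $w(0)$ otherwise.
3. Keep a Taylor model of $f$ of degree $p$. Rebuild it at the current point $w$ whenever $w$ is farther than $r$ from its center. Let $G$ be the gradient of the model at $w$.
4. If $\|G\|\le3\epsilon/4$, return $w$. Otherwise replace $w$ by $w-\lambda G/\|G\|$ and go to step 3.

By Hoeffding's inequality on a net of $\mathcal B$, we have $|\hat F-F|\le g$ on $\mathcal B$ with probability at least $2/3$. Rounding the examples to $O(\log(P/\epsilon))$ bits does not affect this. On this event the starting point $v$ satisfies

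$$F(v)\le f(w(0))\le4,\qquad F(v)\le\min_{\mathcal B}F+4g .$$

The Taylor remainder in the gradient is at most $\ell^{p+1}r^p=\epsilon/8$. Finite differences of $O(P^p)$ values of $f$, each known to $O(\log(P/\epsilon))$ bits, give the coefficients with a further error of at most $\epsilon/8$ in $G$. Thus $\|G-\nabla f(w)\|\le\epsilon/4$, and the returned point has gradient norm at most $\epsilon$.

Each step lowers $f$ by at least $\lambda\epsilon/2-\ell^2\lambda^2/2=\lambda\epsilon/4$, so it lowers $F$ by at least $\lambda\epsilon/8$. All iterates therefore satisfy $f\le F\le f(w(0))$ and lie within $32/\epsilon$ of $w(0)$. The path has length at most $32g/\epsilon$, so the number of models is at most

$$1+\frac{32g}{\epsilon r}=O\big(P^{O(1)}\epsilon^{-2K/3-K/p}\big).$$

The algorithm is stopped if it exceeds this number. Adding the cost of step 1 proves the theorem. ∎

The rest of the paper proves Theorem 2.5. Fix integers $k\ge2$ and $h\ge\max\{k,6\}$. Let $N$ be a large power of two, and put $T=N^h$. Implied constants may depend on $K,\beta,k,h$ and on the order of a derivative. **The exponent in $N^{O(1)}$ is always an absolute constant.** We write polylog for a fixed power of $\log T$, which is less than $N$ when $N$ is large.

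## 3 A Hidden Path in a Small Table

We begin by storing a lattice path of length $T$ in $O(T)$ cells, so that it is easy to follow but hard to enter far from its start.

An *address* is an element of $\{0,\dots,N-1\}^h$, and a *key* is a $k$-tuple of addresses. Choose keys $\kappa_0,\dots,\kappa_{T-1}$ as follows. Independently for each slot $a\le k$, the map $n\mapsto\kappa_n[a]$ is a uniformly random bijection onto the addresses with $\kappa_0[a]=0$. Put $\kappa_{-1}=\kappa_T=0$.

Let $q=2kh+1$, and write points of $\mathbb Z^q$ as $(e,A_0,A_1)$. The path runs through stages $n=0,\dots,T-1$. During stage $n$ we have $e=n\bmod2$ and $A_e=\kappa_n$. Meanwhile $A_{1-e}$ moves monotonically from $\kappa_{n-1}$ to $\kappa_{n+1}$ by unit steps, one coordinate after another. A step that flips $e$ then begins the next stage.

Call the resulting points $j_0=0,j_1,\dots$. They are distinct, since $(e,A_e)$ identifies the stage. There are at least $T$ of them, and each stage has at most $qN$. The *type* of $j_i$ is the pair $(j_i-j_{i-1},\,j_{i+1}-j_i)$, where $j_{-1}=0$.

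The *record* of stage $n$ is a bit string of length $O(\log T)$. It consists of $(k+1)\log_2T$ zeros, the number $n$, the index of the first point of the stage, and the keys $\kappa_{n-1},\kappa_{n+1}$. It depends only on $\kappa_0,\dots,\kappa_{n+1}$.

The table $Z$ has $k$ arrays of $T$ cells. The *cells of stage $n$* are $Z_a[\kappa_n[a]]$ for $a=1,\dots,k$. They are uniformly random, subject to their bitwise XOR being the record.

A key other than $\kappa_0,\dots,\kappa_{T-1}$ addresses at most $k-1$ cells of any one stage, so the XOR of its cells is uniform. By a union bound, with probability at least $1-1/T$ no such XOR begins with the block of zeros. In that case we call $Z$ *valid*.

**Definition 3.1.** Let $n^*=\lfloor T/(4qN)\rfloor$. The search problem $\mathcal S$ asks, given a valid $Z$, for a key $\kappa_n$ with $n^*\le n<T$. On other tables every answer is accepted.

**Proposition 3.2.** *A randomized algorithm that solves $\mathcal S$ with probability at least $1/2$ reads $\Omega(T^{1-1/k})$ bits of $Z$.*

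*Proof.* Let the algorithm read whole cells, and let it finish by reading the cells addressed by its answer. Suppose it reads at most $Q$ cells. Say that it *completes* a stage when it has requested all $k$ cells of that stage.

Draw $n'$ uniformly from $\{1,\dots,n^*\}$. Obtain $Z'$ from $Z$ by replacing the cells of all stages $n\ge n'$ with independent uniform strings. Any $k-1$ cells of a stage are independent and uniform in both tables. So the runs on $Z$ and $Z'$ can be coupled to agree up to the first request that completes a stage $n\ge n'$.

The run on $Z$ is independent of $n'$, so it completes stage $n'$ with probability at most $Q/n^*$. Given $\kappa_0,\dots,\kappa_{n'}$, the table $Z'$ is independent of the later keys. Each later key has $k$ independent slots, each uniform on at least $T/2$ addresses. So the run on $Z'$ completes a stage $n>n'$ with probability at most $T(2Q/T)^k$.

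The algorithm therefore succeeds with probability at most $1/T+Q/n^*+T(2Q/T)^k$. Since $N\le T^{1/k}$, this is below $1/2$ when $Q$ is a small multiple of $T^{1-1/k}$. ∎

We now divide the table between two parties, using a theorem of Chattopadhyay et al. [8].

**Theorem 3.3** (Lifting with the inner product [8])**.** *There is a constant $c$ such that the following holds for every search problem on $L$ bits, with $b=\lceil c\log L\rceil$. Let each input bit be the inner product modulo 2 of a $b$-bit string held by Alice and a $b$-bit string held by Bob. A public-coin protocol with $C$ bits of communication and error $\delta$ yields a randomized algorithm that reads $O(C/b+1)$ input bits and has error $\delta+o(1)$.*

We encode $Z$ in this way. By Proposition 3.2, solving $\mathcal S$ with probability $0.6$ takes $\Omega(T^{1-1/k})$ bits of communication.

A *lookup* is a Boolean function $G(j_I)$ of a set $I$ of at most $h$ coordinates of $j\in\mathbb Z^q$. It vanishes outside $\{0,\dots,N-1\}^I$, and it is known to Alice or to Bob.

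**Proposition 3.4.** *For each type there is a fixed Boolean circuit of fan-in two, depth $O(\log\log T)$ and polylog size, whose inputs are lookups, with the following property. If $Z$ is valid, it returns $i$ when $j=j_i$, $i\le T-2$ and $j_i$ has the given type. Otherwise it returns $T-1$.*

*Proof.* Lookups supply the bits of $j$ and indicate whether its coordinates are in range. They also supply both parties' strings for the cells addressed by $A_0$ and $A_1$. Parities then give the XOR of the cells addressed by $A_e$. The circuit tests for the block of zeros, reads the record, and checks that $e=n\bmod2$.

It remains to decide whether $A_{1-e}$ lies on the route from $\kappa_{n-1}$ to $\kappa_{n+1}$, and to compute its index and type. This takes $O(1)$ comparisons, additions and selections on $O(\log T)$-bit integers. All the operations used have depth logarithmic in their number of input bits. ∎

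## 4 A Landscape with Small Fourier Norm

We next turn the path into a smooth function. Fix a smooth even function $\theta$ that equals $1$ on $[0,\frac15]$, has $\theta'<0$ on $(\frac15,\frac25)$, and vanishes on $[\frac25,\infty)$. Until the final statement of this section, $Z$ is valid.

**The tube.** We work with points $(s,z)\in\mathbb R\times\mathbb R^q$. Put $s_i=5i/T$. Consider the polygon with vertices $(i,0)$ for $i<0$ and $(s_i,j_i)$ for $0\le i<T$, continued by unit steps in the $s$ direction. Parametrize it so that it reaches vertex $i$ at time $i$. Let $\Gamma$ be its convolution with a fixed even mollifier supported in $[-\frac1{10},\frac1{10}]$.

Consecutive edges have non-negative inner product, and other pairs of edges are at least distance $1$ apart. Hence $\|\Gamma(\tau)-\Gamma(\tau')\|\ge c\min\{1,|\tau-\tau'|\}$ for a constant $c>0$. All derivatives of $\Gamma$ are $O(1)$. So there is a constant $r_0\le\frac1{10}$ such that every point within $r_0$ of the curve has a unique nearest point $\Gamma(\tau)$, and $\tau$ is a smooth function of the point with derivatives $O(1)$.

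Define $\Theta=\theta(\operatorname{dist}(\cdot,\Gamma)/r_0)$ and

$$H(s,z)=(s+1)^2+U(z)-D(s)\Theta(s,z),\qquad U(z)=\mu\|z\|^2+\sum_{a=1}^qU_0(|z_a|-N),\qquad\mu=\frac1{TN^2}.$$

Here $U_0$ is smooth and nondecreasing, vanishes on $(-\infty,0]$, and equals $v^2$ for $v\ge1$. The function $D\ge0$ is smooth, is supported in $[-3,3]$, is nondecreasing on $[-3,-2]$, and equals $2(s+3)^2$ on $[-2,2]$.

**Proposition 4.1.** *If $\|\nabla H(s,z)\|\le\mu/N$, then rounding $z$ gives a point of the path whose key $A_e$ solves $\mathcal S$.*

*Proof.* Suppose first that $s\le-\frac12$. There $\Theta=\theta(\|z\|/r_0)$, so $\langle z,\nabla_zH\rangle\ge2\mu\|z\|^2$. This gives $\|z\|\le1/N$, and so $\Theta=1$ near the point. Then $\partial_sH=2(s+1)-D'(s)\le-2$, a contradiction.

Thus $s>-\frac12$. If $\Theta=0$, then $\partial_sH=2(s+1)>1$, so the point lies in the tube. There $\|\nabla U\|=O(\mu N)$. The tangent $\Gamma'(\tau)$ is orthogonal to $\nabla\Theta$, and its $s$ component is at least $5/T$. Differentiating $H$ along it gives

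$$2(s+1)-D'(s)\Theta=O(T\mu N)=O(1/N).\tag{1}$$

If $s\le2$, then (1) gives $\Theta\in[\frac1{11},\frac13]$, so $\|\nabla\Theta\|$ is bounded below by a positive constant. But (1) also gives $\nabla H=-D\nabla\Theta+O(1/N)$, and $D\ge12$. This is again a contradiction.

So $s>2$, and the nearest point of the curve has $\tau>0.38T$. Rounding $z$ gives some $j_i$ with $i\ge T/3$, which lies in a stage $n\ge n^*$. ∎

**The circuit.** Neither party can evaluate $H$, so we add variables that carry out the computation of Proposition 3.4.

Take a smooth function $\pi$, supported in $[-\frac23,\frac23]$, whose integer translates sum to $1$. Split $\Theta$ into the pieces $\pi(\tau-i)\Theta$, and add the pieces with $i<0$ to piece $0$. Only the pieces with $i\le T-2$ meet the support of $D$. Such a piece equals $\chi_\delta(s-s_i,z-j_i)$, where $\chi_\delta$ depends only on the type $\delta$ of $j_i$ and vanishes for $\|z\|_\infty\ge0.8$.

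A *color* $c$ consists of a type $\delta$ and a residue class of $\mathbb Z^q$ modulo $3$. There are $O(1)$ colors. Put $\chi_c(s,z)=\sum_j\chi_\delta(s,z-j)$, where $j$ runs over the class.

For each color take a separate copy of the circuit. Append $h$ packing gates, which group its output bits into digits in base $N$. Give every lookup and gate $v$ a real variable $\alpha_v$ and a function $g_v$ of $z$ and the earlier variables:

1. For a lookup, $g_v=\sum_{j_I}G(j_I)\prod_{a\in I}\theta((z_a-j_a)/5)$, where $j_I$ runs over the residue class.
2. For a Boolean gate $G$ with input variables $\alpha,\alpha'$, $g_v=\sum_{o,o'\in\{0,1\}}G(o,o')\,\theta(\alpha-o)\,\theta(\alpha'-o')$.
3. For a packing gate with input variables $\alpha^{(0)},\alpha^{(1)},\dots$, $g_v=\sum_l2^l\theta(\alpha^{(l)}-1)$.

Let $\alpha_{c,1},\dots,\alpha_{c,h}$ be the packing variables of color $c$, and let $i[1],\dots,i[h]$ be the digits of $i$. With $X=(s,z,\alpha)$, define

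$$\Theta_c=\sum_{i=0}^{T-2}\chi_c(s-s_i,z)\prod_{l=1}^h\theta(\alpha_{c,l}-i[l]),$$

$$\Psi(X)=(s+1)^2+U(z)+N^3\sum_v(\alpha_v-g_v)^2-D(s)\sum_c\Theta_c .$$

The dimension $d$ of $X$ is polylog. At each point at most one term of $\Theta_c$ is nonzero, so $D\Theta_c$ has derivatives $O(1)$. Each term of $\Psi$ involves at most one lookup, so $\Psi=\Psi_A+\Psi_B$, where Alice knows $\Psi_A$ and Bob knows $\Psi_B$.

**Proposition 4.2.** *If $\|\nabla\Psi(X)\|\le1/(TN^5)$, then $\|\nabla H(s,z)\|\le\mu/N$.*

*Proof.* The residuals $r_v=\alpha_v-g_v$ form a triangular change of variables. Each entry of the Jacobian of $(s,z,r)\mapsto(s,z,\alpha)$ is a sum, over paths in the circuit, of products of derivatives of the $g_v$. There are polylog many paths. Each has $O(\log\log T)$ factors of size $O(1)$ and at most one factor of size $O(N)$. So the Jacobian has norm at most $N^2$, and in the new variables the gradient of $\Psi$ has norm at most $1/(TN^3)=\mu/N$.

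Since $\partial\Psi/\partial r_v=2N^3r_v+O(N^2)$, every residual has $|r_v|<\frac15$.

Fix a color. If $\|z-j\|_\infty\ge1$ for all $j$ in its class, then $\Theta_c$ vanishes near the point. Otherwise $\|z-j\|_\infty<1$ for exactly one such $j$. By induction along the circuit, each $g_v$ is then locally constant and equals the value of gate $v$ on input $j$. So near the point, $\Theta_c$ equals piece $i$ if $j=j_i$ with $i\le T-2$ and the type is that of $c$. Otherwise it is zero.

It follows that $\Psi=H(s,z)+N^3\|r\|^2$ in a neighborhood of the point, which proves the claim. ∎

We now arrive at the form of the landscape that a network can represent.

**Proposition 4.3.** *There is an absolute constant $C_0$, and there are numbers $\Omega\in[N,N^{C_0}]$ and $W\le\sqrt T\,N^{C_0}$ independent of the parties' inputs, with the following property. Each party's input determines a probability distribution of pairs $(\omega,\vartheta)\in\mathbb R^d\times\mathbb R$ with $\|\omega\|_1\le\Omega$. If $Z$ is valid, then on the cube $\|x\|_\infty\le2$ the function*

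$$\Phi(x)=W\,\mathbb E_A\cos(\langle\omega,x\rangle+\vartheta)+W\,\mathbb E_B\cos(\langle\omega,x\rangle+\vartheta)$$

*satisfies:*

*(a) if $\|x\|\ge\frac12$, then $\langle x,\nabla\Phi(x)\rangle\ge\|x\|$;*

*(b) if $\|\nabla\Phi(x)\|\le1/(TN^5)$, then a fixed function of $x$ solves $\mathcal S$.*

*Proof.* Both $g_v$ and $\langle X,\nabla g_v\rangle$ are bounded by $N^{O(1)}$, because each term of $g_v$ is supported where its variables are $O(N)$. Also $\langle z,\nabla U\rangle\ge\|z\|^2-O(N^2)$. Therefore $\langle X,\nabla\Psi\rangle\ge\frac12\|X\|^2-N^{O(1)}$. Choose $S=N^{O(1)}$, with $S\ge2$, so that $\langle X,\nabla\Psi\rangle\ge\|X\|$ whenever $\|X\|\ge S/2$.

For a function $u$, let $|u|_p$ be the infimum of $\int(1+\|\omega\|_1)^p\,d\nu$ over non-negative measures $\nu$ such that

$$u(X)=\int\cos(\langle\omega,X\rangle+\vartheta)\,d\nu(\omega,\vartheta)\qquad\text{for }\|X\|_\infty\le3S .$$

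This quantity is subadditive and submultiplicative.

Suppose $u$ depends on $O(1)$ coordinates. Suppose it has period $3$ in some of them, is supported in a set of volume $V$ in the others, and has derivatives $O(A)$. Then Cauchy–Schwarz and Parseval's identity give

$$|u|_p=O(A\sqrt V).\tag{2}$$

We apply (2) with $A=O(1)$ and $V=O(T)$ to $D\Theta_c$, and to $g_v$ and $g_v^2$ for each lookup and Boolean gate. After a cutoff, (2) also bounds by $N^{O(1)}$ each function of one variable that occurs in $\Psi$, and hence each packing gate. Expanding the squares in $\Psi$ gives

$$|\Psi_A|_p+|\Psi_B|_p\le\sqrt T\,N^{O(1)}$$

for every fixed $p$ and large $N$, uniformly over the inputs.

Discard the frequencies with $\|\omega\|_1>N$. This changes the gradient by at most $\sqrt T\,N^{O(1)}N^{1-p}$, which is below $T^{-2}$ for a suitable $p$. Substitute $X=Sx$ and put $\Omega=SN$. Bring both measures to a common total mass $W$ by adding mass at $(0,\pi/2)$.

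Part (a) follows from the choice of $S$. In part (b) we have $\|\nabla\Psi\|\le1/(STN^5)+T^{-2}\le1/(TN^5)$, so Propositions 4.2 and 4.1 apply. ∎

## 5 Application to Neural Networks with Multiple Layers

There are three remaining tasks. The data must confine the first layer to the cube of Proposition 4.3, they must force every layer to become large, and they must reproduce $\Phi$.

We use inputs in $\mathbb R\times\mathbb R^d$ and one node per layer. Write $w_1=(a,u)$. The output is $\psi(\langle w_1,y\rangle)$, where

$$\psi(z)=\tanh\big(w_K\tanh(\cdots w_2\tanh z)\big).$$

The initial point has $a=w_2=\dots=w_K=3$ and $u=0$.

**Proposition 5.1.** *Let $w_2,\dots,w_K>0$. Then $\psi$ is odd, increasing, and concave on $[0,\infty)$. For $z>0$ and $2\le l\le K$:*

*(i) $z\psi'(z)\le w_l\,\partial_{w_l}\psi(z)\le\psi(z)$;*

*(ii) $\psi(z)\ge\psi(\infty)\tanh z$;*

*(iii) $\psi(z)/\psi(2z)\le\frac12\big(1+\psi(z)/\psi(\infty)\big)$;*

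*(iv) if every $w_l\ge2R\ge2$, then $\psi(z)\ge\tanh\min\{R,R^{K-1}z\}$.*

*Proof.* The first assertion holds for $\tanh$ and is preserved by composition. Put $z_1=z$ and $z_l=w_l\tanh z_{l-1}$, and let $e_l=2z_l/\sinh(2z_l)\in(0,1]$. Then $z\psi'=\psi\prod_{j\ge1}e_j$ and $w_l\partial_{w_l}\psi=\psi\prod_{j\ge l}e_j$, which gives (i).

Part (ii) holds because $\psi$ is a concave function of $\tanh z$ that vanishes at $0$.

The function $s\mapsto\coth(1/s)$ is increasing and convex, since its derivative is $(v/\sinh v)^2$ at $v=1/s$. By composition, $1/\psi(1/s)$ is convex. Comparing its values at $s=0$, $1/(2z)$ and $1/z$ gives (iii).

Finally, $\tanh z\ge\frac12\min\{1,z\}$ gives $z_l\ge R\min\{1,z_{l-1}\}$, and (iv) follows by induction. ∎

**The data.** Let $N$ be the largest power of two with

$$T^{3/2}N^{3C_0+7}\le\epsilon^{-(K+1-\beta)}.\tag{3}$$

Thus $N$ is within a constant factor of a positive power of $1/\epsilon$. Put

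$$B=32\epsilon^{-\beta},\qquad M=K\log(2B)+3,\qquad R=\frac{10^{-4}}{8M\epsilon},\qquad\rho=4\Omega R^{-K}.$$

Since $\beta<K$, we may take $h$ large enough that $2B\rho\le1$ for small $\epsilon$. The examples are distributed as follows.

| Block | Mass | Input | Target |
|---|---|---|---|
| Anchor | the remainder | $(1,0)$ | $1$ |
| Ladder | $10^{-4}$ | $(e^{-\lambda},0)$, with $\lambda$ uniform on $[0,M]$ | $1$ |
| Wall | $10^{-2}$ | $(\rho,v)$ | $1$ |
| Alice, Bob | $1/N$ each | $(-\rho\xi,\ \omega/\Omega)$, with $\xi$ uniform on $[-3,3]$ | $\sin(\Omega\xi+\vartheta)$ |

In the wall, $v$ is uniform on the cube $[-1/d,1/d]^d$ with probability $\frac9{10}$. Otherwise it is uniform on $[-1,1]$ along a uniformly chosen coordinate axis. In the last two blocks, $(\omega,\vartheta)$ is independent of $\xi$ and has the party's distribution from Proposition 4.3. All examples satisfy Assumption 2.1.

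Let $F$ be the expected error. Let $L,G,J_A,J_B$ be the expected errors within the ladder, the wall, and the two parties' blocks.

By the uniform law of large numbers, we can replace the blocks with finite lists so that $|f-F|\le\epsilon$ and $\|\nabla f-\nabla F\|\le\epsilon$ whenever $\|w-w(0)\|\le B$. There are finitely many inputs, so the sizes of the lists can be chosen independently of them. The first three lists are fixed, and each party's list depends only on that party's input.

For the next three propositions, let $Z$ be valid and let $w$ be an $(\epsilon,B)$-solution. Changing the signs of $w_1$ and $w_l$ together preserves the error, the gradient norm, and the ratio $u/a$. So we may assume $w_2,\dots,w_K\ge0$. All weights are at most $2B$ in absolute value, and $\|\nabla F(w)\|\le2\epsilon$.

At $w(0)$ the output on the anchor exceeds $0.99$, and $L,G\le1$. Hence $F(w)\le0.0103$ for small $\epsilon$. The anchor has mass at least $0.98$, so

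$$\psi(a)\ge\tfrac78,\qquad G(w)\le1.03.\tag{4}$$

In particular $a,w_2,\dots,w_K$ are positive. Put $b=\rho a\le1$.

In either party's block, the first preactivation is $z=\langle u,\omega\rangle/\Omega-b\xi$. We have $|z\psi'(z)|\le1$, and $\mathbb E[b|\xi|\psi'(z)]\le\frac12\int_{\mathbb R}\psi'\le1$. Together with Proposition 5.1(i), this gives, for $J=J_A$ or $J_B$,

$$|a\,\partial_aJ|\le4,\qquad|w_l\,\partial_{w_l}J|\le4,\qquad|\langle u,\nabla_uJ\rangle|\le8.\tag{5}$$

The first proposition shows that no wall example is misclassified by an appreciable amount. Write $\varrho=\|u\|_\infty$ and $\phi(V)=\psi(\max\{V-b,0\})$.

**Proposition 5.2.** *We have $\langle u,\nabla_uG\rangle\ge0$, and $\phi(\varrho)=o(1/M)$ as $\epsilon\to0$.*

*Proof.* Assume $u\ne0$, and put $V=|\langle u,v\rangle|\le\varrho$. By symmetry $G=\mathbb E\,g(V)$, where

$$g(V)=\tfrac12\big[(1-\psi(b+V))^2+(1-\psi(b-V))^2\big].$$

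Since $\psi'(b+V)\le\psi'(b-V)$,

$$g'(V)\ge\psi'(b-V)\big[\psi(b+V)-\psi(b-V)\big]\ge(\phi^2)'(V)\ge0.$$

In particular $\langle u,\nabla_uG\rangle=\mathbb E[Vg'(V)]\ge0$.

Let $\kappa=1/(10d)$. The cube component of $v$ gives $\Pr(V\ge\kappa\varrho)\ge\frac45$, as one sees by conditioning on all coordinates except one where $|u|$ is largest. The axis component gives $V$ a density of at least $\kappa/\varrho$ on $[0,\varrho]$.

We claim that

$$\phi(\kappa\varrho)\le\tfrac67\phi(\varrho),\qquad\kappa\varrho\le2.\tag{6}$$

This is clear if $\kappa\varrho\le b$. Otherwise $G\ge\frac45g(\kappa\varrho)\ge\frac25(1+\phi(\kappa\varrho))^2$. By (4) we get $\phi(\kappa\varrho)\le\frac58\le\frac57\psi(\infty)$. Proposition 5.1(iii) gives the first part of (6), because $2(\kappa\varrho-b)\le\varrho-b$. Proposition 5.1(ii) gives the second, because $\tanh1>\frac57$.

It follows that

$$\langle u,\nabla_uG\rangle\ge\frac\kappa\varrho\int_{\kappa\varrho}^{\varrho}Vg'(V)\,dV\ge\kappa^2\big(\phi(\varrho)^2-\phi(\kappa\varrho)^2\big)\ge\frac{\kappa^2}4\phi(\varrho)^2 .$$

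The anchor and the ladder do not involve $u$. So stationarity and (5) give

$$10^{-2}\langle u,\nabla_uG\rangle\le2\epsilon\|u\|+16/N .$$

By (6), $\|u\|\le2\sqrt d/\kappa$. Thus $\phi(\varrho)^2\le(\epsilon+1/N)\cdot\text{polylog}$, while $M=O(\log T)$. ∎

**Proposition 5.3.** *Each of $a,w_2,\dots,w_K$ is at least $2R$.*

*Proof.* The ladder is uniform on a logarithmic scale, so its derivative telescopes:

$$-a\,\partial_aL=\frac{(1-\psi(ae^{-M}))^2-(1-\psi(a))^2}{M}\ge\frac3{4M}.$$

Here we used (4) and $\psi(ae^{-M})\le(2B)^Ke^{-M}=e^{-3}$. By Proposition 5.1(i), the same lower bound holds for $-w_l\partial_{w_l}L$.

Let $\nu$ be any of the listed weights. The anchor contributes a non-negative amount to $-\nu\,\partial_\nu F$. For the wall we have $-a\,\partial_aG\ge0$. Only wall examples with negative output contribute negatively to $-w_l\partial_{w_l}G$, so this quantity is at least $-4\phi(\varrho)$. With (5) and Proposition 5.2,

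$$2\epsilon\nu\ \ge\ -\nu\,\partial_\nu F\ \ge\ \frac{3\cdot10^{-4}}{4M}-4\phi(\varrho)-\frac8N\ \ge\ \frac{10^{-4}}{2M}.$$

This is the claim. ∎

**Proposition 5.4.** *The point $x=u/b$ satisfies $\|x\|_\infty\le2$ and $\|\nabla\Phi(x)\|\le1/(TN^5)$.*

*Proof.* By Proposition 5.3, $R^{K-1}b\ge4\Omega$. Proposition 5.1(iv) then gives

$$\psi\big(b/(2\Omega)\big)\ge\tanh2,\qquad\eta:=1-\psi(b/4)\le2e^{-2\min\{R,\Omega\}}.$$

So $\eta$ is smaller than any fixed power of $\epsilon$. Since $\phi(\varrho)<\frac12<\psi(b)$, we have $\varrho\le2b$, which is the first claim.

Consider one party's block. Put $p=\langle\omega,x\rangle/\Omega\in[-2,2]$, so that $z=b(p-\xi)$. Then

$$b\nabla_uJ=\frac13\,\mathbb E\left[\frac\omega\Omega\int_{-3}^3\big(\psi(z)-\sin(\Omega\xi+\vartheta)\big)\,b\psi'(z)\,d\xi\right].$$

Extending the integral to $\mathbb R$ changes it by $O(\eta)$. Over $\mathbb R$, the term $\psi\psi'$ integrates to zero. Since $\psi'$ is even, the other term integrates to $-\hat m\sin(\Omega p+\vartheta)$, where

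$$\hat m=\int_{\mathbb R}\cos(\Omega\zeta)\,b\psi'(b\zeta)\,d\zeta\ \ge\ 2\tanh2\cdot\cos\tfrac12-2(1-\tanh2)\ >\ 1 .$$

All targets have the same frequency in $\xi$, so the factor $\hat m$ does not depend on $\omega$ or on the party. The landscape is therefore rescaled but not distorted, whatever the weights are:

$$b\nabla_uF=10^{-2}\,b\nabla_uG+\frac{\hat m}{3\Omega WN}\nabla\Phi(x)+O(\eta).\tag{7}$$

The left side has norm at most $2\epsilon b$. Also $b\le2B\rho\le\Omega\,\epsilon^{K-\beta}\cdot\text{polylog}$. By (3), for small $\epsilon$,

$$3\Omega WN\big(2\epsilon b+O(\eta)\big)\le\sqrt T\,N^{3C_0+2}\,\epsilon^{K+1-\beta}\le\frac1{TN^5}.\tag{8}$$

Suppose $\|x\|\ge\frac12$. Take the inner product of (7) with $x/\|x\|$. The wall term is non-negative by Proposition 5.2. So (8) gives $\langle x,\nabla\Phi(x)\rangle<\|x\|$, contradicting Proposition 4.3(a).

Thus $\|x\|<\frac12$, and every wall example has preactivation at least $b/2$. By concavity,

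$$\|b\nabla_uG\|\le2b\psi'(b/2)\le8\big(\psi(b/2)-\psi(b/4)\big)\le8\eta .$$

The second claim now follows from (7) and (8). ∎

*Proof of Theorem 2.5.* Suppose an algorithm makes at most $Q\le T$ sum queries. Alice and Bob simulate it with public coins on the training set above.

A query asks whether a number known to Alice plus a number known to Bob is non-negative. Both parties can sort Alice's possible inputs by the value of her number. Alice knows the rank of her input, and Bob knows the least rank for which the answer is yes. So the query reduces to comparing two integers of $T^{O(1)}$ bits. The randomized greater-than protocol [15] does this with $O(\log^2T)$ bits of communication and error at most $1/(100T)$.

With probability above $0.6$, both parties thus obtain an $(\epsilon,B)$-solution. By Propositions 5.4 and 4.3(b), the point $x=u/(\rho a)$ gives them a solution of $\mathcal S$. Proposition 3.2 and Theorem 3.3 imply

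$$Q=\Omega\big(T^{1-1/k}/\log^2T\big).$$

By (3), $T$ is within a constant factor of $\epsilon^{-(K+1-\beta)h/(3h/2+3C_0+7)}$. Since $C_0$ is absolute, taking $k$ and then $h$ large proves the theorem. ∎

## 6 Discussion

A parameter-dependent norm, as in [12], gives a convergence rate whose exponent is free of depth. Our lower bound shows that this does not carry over to the Euclidean norm. At finite precision, no choice of duality structure, step size or order of derivative can avoid an exponent linear in $K$ while keeping the weights of order $1/\epsilon$ and the error below its initial value. The proof applies to arbitrary two-party protocols, so $2K/3$ is also the exponent of the communication needed when the training set is divided between two machines.

The results have several limits. The lower bound is a worst case over architectures and data, and its training sets are large and contain inputs at many scales. It weakens as the permitted weights grow, and it does not cover oracles that return exact real numbers.

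Algorithm 1 minimizes a sample error globally, which we do not know how to do efficiently. If it starts at $w(0)$ instead, the same proof gives a method that uses $O(P^{O(1)}\epsilon^{-K-\gamma})$ values of $f$ and polynomial arithmetic. For methods that see only finite-precision values and derivatives of $f$, the optimal exponent therefore lies between $2K/3$ and $K$. Its exact value remains open.
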